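\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\im}{Im}
\begin{document}

\title{Resonance widths in few-channel chaotic scattering with broken
time-reversal symmetry:\\ an elementary proof by opening one channel
at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the Fyodorov--Sommers distribution of
resonance widths for an $N\times N$ Hamiltonian from the Gaussian
Unitary Ensemble coupled to $M$ equivalent channels. It holds as
$N\to\infty$ for every fixed $M$, every fixed coupling including the
critical one, and every energy inside the band. The key is an exact
recursion: opening a channel acts on the mean squared modulus of the
characteristic polynomial through a first-order differential operator.
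No Grassmann variables, group integrals or saddle points are needed.
\end{abstract}

\maketitle

When a chaotic quantum system is allowed to decay, its energy levels
turn into resonances, which are poles of the scattering matrix at
complex energies $X-\frac{i}{2}\Gamma$. While the widths $\Gamma$ are
much smaller than the level spacing $\Delta$, perturbation theory gives
them a $\chi^2$ distribution \cite{Porter}. The opposite extreme, with
as many channels as a finite fraction of the levels, was treated in
\cite{Haake}. For a fixed number $M$ of channels and broken
time-reversal symmetry (TRS), Fyodorov and Sommers \cite{FS} found the
distribution at any degree of overlap. Their formula is
eq.~(\ref{main}) below.

Two approaches to that formula have been developed. The first is the
supersymmetric $\sigma$-model. In \cite{FS,FS97} a regularized
logarithmic potential is written as an integral over a graded coset
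space, and the density is then recovered from it. A rigorous treatment
along these lines is given in \cite{Shch}, and more recent
$\sigma$-model derivations proceed from scattering at complex energy
\cite{FST,KO}. The second approach, the closest to ours, is due to
Fyodorov and Khoruzhenko \cite{FK,FS03}. It starts from the joint
density of all resonances, obtained from a degenerate
Itzykson--Zuber--Harish-Chandra integral, and reduces the problem to
averaged characteristic polynomials. These are computed by Grassmann
integration, a Hubbard--Stratonovich transformation, a saddle-point
analysis and a coset integral. That method also yields the higher
correlation functions, which we do not consider. For $M=1$ it has led
to an exact finite-$N$ density in terms of Hermite polynomials
\cite{FKP}.

The aim of this note is to prove the formula for all $M$ by three
elementary steps. We split off one eigenvector, remove the channels one
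by one by expanding a determinant along a row, and treat the remaining
closed system with a $2\times2$ linear differential equation. The first
step is the partial Schur decomposition of \cite{EKS}. It was applied
to the one-channel problem in \cite{FK07}, and has a Kac--Rice form
\cite{KR}. The result of the third step is the classical sine kernel;
a proof is included for completeness. The second step, eq.~(\ref{rec}),
is what makes the argument short, and to our knowledge it is new,
although row expansions are a known tool for moments of Hermitian
determinants \cite{GK}. The only facts about random matrices that we
quote are the joint density of the real eigenvalues of the Gaussian
Unitary Ensemble (GUE) and the semicircle law \cite{Mehta}.

In the model of \cite{VWZ,FS} the resonances are the eigenvalues
$E_k$ of
\begin{equation}\label{model}
{\cal H}_{ef}=H-i\hat\Gamma,\qquad \hat\Gamma=\gamma P .
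\end{equation}
Here $H$ is an $N\times N$ Hermitian matrix with density proportional
to $\exp(-\frac N2\Tr H^2)$, $P$ is an orthogonal projector of rank
$M<N$, and $M\ge1$ and $\gamma>0$ are fixed. A bar denotes the ensemble
average. We write a resonance as $E=X-i\eta$, so that $\Gamma=2\eta$.
For $|X|<2$ put $p=\sqrt{4-X^2}$. The semicircle density is
$\rho_{sc}(X)=p/2\pi$, the level spacing is $\Delta=1/(N\rho_{sc})$,
and the scaled width and coupling are
\begin{equation}\label{scale}
y=\frac{\pi\Gamma}{\Delta}=Np\,\eta,\qquad
\tau=\frac{\gamma+\gamma^{-1}}{p}\ge1 .
\end{equation}
The transmission coefficient is $T=2/(1+\tau)$. Let $R_N(X,y)\,dX\,dy$
be the mean number of resonances in $dX\,dy$, and let $\nu_N(X)\,dX$ be
the mean number of eigenvalues of $H$ in $dX$. The width distribution
at energy $X$ is the large-$N$ limit of $\Delta R_N$. Since
$\Delta\nu_N\to1$ locally uniformly \cite{semi}, we may compute the
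limit of $R_N/\nu_N$ instead. All normalization constants cancel in
this ratio.

Both densities will be expressed through
\begin{multline}\label{F}
F_n(\eta;\gamma_1,\dots,\gamma_m)=\\
\overline{\bigl|\det[E-H_n+i\diag(\gamma_1,\dots,\gamma_m,0,\dots,0)]
\bigr|^2}.
\end{multline}
Here the $\gamma_a$ are real, and $H_n$ is an $n\times n$ Hermitian
matrix with density proportional to $\exp(-\frac N2\Tr H_n^2)$. Its
entries thus have variance $1/N$ whatever $n$ is. The dependence on $X$
is suppressed, and $F_n(\eta)$ denotes the case $m=0$. Each $F_n$ is a
polynomial in $\eta$, which defines it for complex $\eta$ as well. All
error terms below are uniform when $X$ stays in a compact subset of
$(-2,2)$ and $|y|$, $|\gamma_a|$ and $|N-n|$ stay bounded.

\emph{The first step is to split off one eigenvector.} For the moment
let $\hat\Gamma$ be any fixed Hermitian matrix. For each complex line
in $\mathbb C^N$ choose a unitary matrix $U$ whose first column $v$
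spans it \cite{chart}, and write
\[
U^\dagger\hat\Gamma U=
\begin{pmatrix}\eta&g^\dagger\\ g&\tilde\Gamma\end{pmatrix}.
\]
Thus $\eta=v^\dagger\hat\Gamma v$ and $|g|^2=|\hat\Gamma v|^2-\eta^2$.
The vector $v$ is an eigenvector of ${\cal H}_{ef}$ exactly when the
lower left block of $Z=U^\dagger{\cal H}_{ef}U$ vanishes, that is, when
\begin{equation}\label{param}
H=U\begin{pmatrix}X&-ig^\dagger\\ ig&\tilde H\end{pmatrix}U^\dagger
\end{equation}
with $X$ real and $\tilde H$ Hermitian of size $N-1$. The diagonal
blocks of $Z$ are then the eigenvalue $E=X-i\eta$ and
$\tilde H-i\tilde\Gamma$.

Regard eq.~(\ref{param}) as a map from triples (line, $X$, $\tilde H$)
to Hermitian matrices. Both spaces have real dimension $N^2$. Almost
every $H$ has exactly one preimage for each eigenvalue $E_k$, because
the $E_k$ are almost surely distinct \cite{chart}. Since $\hat\Gamma$
is fixed,
\[
U^\dagger dH\,U=dZ+\Omega Z-Z\Omega,\qquad \Omega=U^\dagger dU .
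\]
The lower left block of this matrix is
$(E-\tilde H+i\tilde\Gamma)\,\omega$, where $\omega\in\mathbb C^{N-1}$
is the lower left block of $\Omega$. The vector $\omega$ is the part of
$dv$ orthogonal to $v$, so it gives orthonormal coordinates for the
displacement of the line. When $\omega=0$ the line and $U$ do not move,
and the diagonal blocks of $U^\dagger dH\,U$ are $dX$ and $d\tilde H$.
The differential of the map is therefore block triangular, with real
Jacobian $|\det(E-\tilde H+i\tilde\Gamma)|^2$. Also
$\Tr H^2=X^2+2|g|^2+\Tr\tilde H^2$. Changing variables, we get for
every measurable $f\ge0$
\begin{multline}\label{one}
\overline{\sum_k f(E_k)}=c_N\int dX\int d\sigma(v)\,f(E)\,
e^{-NX^2/2-N|g|^2}\\
\times\overline{|\det(E-H_{N-1}+i\tilde\Gamma)|^2},
\end{multline}
where $\sigma$ is the uniform probability measure on the unit sphere
and $c_N$ does not depend on $\hat\Gamma$. Taking $\hat\Gamma=0$ gives
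\begin{equation}\label{nu}
\nu_N(X)=c_N\,e^{-NX^2/2}F_{N-1}(0).
\end{equation}

Now take $\hat\Gamma=\gamma P$. Then $|g|^2=\eta(\gamma-\eta)$, and
$t=\eta/\gamma=|Pv|^2$ has the beta density
\[
\frac{(N-1)!}{(M-1)!\,(N-M-1)!}\;t^{M-1}(1-t)^{N-M-1}
\]
on $(0,1)$. By unitary invariance the average in eq.~(\ref{one})
depends only on the eigenvalues of $\tilde\Gamma$, the compression of
$\gamma P$ to $v^\perp$. The vectors of $v^\perp$ in the range of $P$
give $M-1$ eigenvalues $\gamma$, and those in its kernel give $N-M-1$
zeros. The last eigenvalue is $\gamma-\eta$, because
$\Tr\tilde\Gamma=M\gamma-\eta$. Substituting $t=y/(Np\gamma)$ and
dividing by eq.~(\ref{nu}), we obtain the exact formula, for
$0<\eta<\gamma$,
\begin{multline}\label{exact}
\frac{R_N(X,y)}{\nu_N(X)}=
\prod_{j=1}^{M}\Bigl(1-\frac jN\Bigr)\cdot
\Bigl(1-\frac\eta\gamma\Bigr)^{N-M-1}e^{-N\eta(\gamma-\eta)}\\
\times\frac{y^{M-1}}{(M-1)!}\;
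\frac{F_{N-1}(\eta;\gamma,\dots,\gamma,\gamma-\eta)}
{(\gamma p)^M\,F_{N-1}(0)} .
\end{multline}
By eq.~(\ref{scale}), the first line on the right is
$e^{-\tau y}+O(1/N)$. It remains to find the ratio of the two $F$'s.

\emph{The second step is to remove the channels one at a time.} Let
$B$ be the matrix inside the determinant in eq.~(\ref{F}), with
$\gamma_m$ set to zero. Let $\tilde B$ be $B$ without its $m$th row and
column, and put $D=\det B$ and $C=\det\tilde B$. Opening the $m$th
channel changes $D$ into $D+i\gamma_mC$, and
\begin{equation}\label{square}
|D+i\gamma_mC|^2=|D|^2+\gamma_m^2|C|^2+2\gamma_m\im(DC^*).
\end{equation}
Expansion along the $m$th row and column gives
\[
D=\bigl(E-(H_n)_{mm}\bigr)C-b^\dagger(\adj\tilde B)\,b ,
\]
where $\adj$ is the adjugate and $b$ is the $m$th column of $H_n$
without its diagonal entry. Both $(H_n)_{mm}$ and $b$ are centered and
independent of $\tilde B$, and $\overline{b_jb_k^*}=\delta_{jk}/N$.
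Since $\Tr\adj\tilde B=\partial_EC$, averaging over them replaces $D$
in the cross term by $EC-N^{-1}\partial_EC$. As $C$ is a polynomial in
$E=X-i\eta$, we have $\partial_\eta|C|^2=2\im(C^*\partial_EC)$. Hence
\[
2\im\overline{DC^*}=-\bigl(2\eta+N^{-1}\partial_\eta\bigr)
\overline{|C|^2}.
\]
Averaging eq.~(\ref{square}) now gives the exact recursion
\begin{multline}\label{rec}
F_n(\eta;\gamma_1,\dots,\gamma_m)=F_n(\eta;\gamma_1,\dots,\gamma_{m-1})\\
+\gamma_m\Bigl(\gamma_m-2\eta-\frac1N\partial_\eta\Bigr)
F_{n-1}(\eta;\gamma_1,\dots,\gamma_{m-1}),
\end{multline}
in which the derivative is taken at fixed couplings. Being an identity
between polynomials, it also holds for complex $\eta$.

\emph{The third step concerns the closed system alone.} We claim that,
for complex $y$ and $\eta=y/(Np)$,
\begin{equation}\label{sine}
\frac{F_n(\eta)}{F_{N-1}(0)}=\frac{\sinh y}{y}+O(1/N).
\end{equation}
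Let $h_k$ be the monic Hermite polynomials for the weight
$e^{-Nx^2/2}$. They satisfy
\begin{equation}\label{herm}
h_k'=k\,h_{k-1}=N(xh_k-h_{k+1}).
\end{equation}
Let $u_n$ be the column vector with entries $h_{n+1},h_n$, and write
$[u,\tilde u]$ for the determinant with columns $u,\tilde u$. We use
the familiar identity \cite{BH}
\begin{equation}\label{two}
\overline{\det(z-H_n)\det(w-H_n)}=\frac{[u_n(z),u_n(w)]}{z-w}.
\end{equation}
To verify it, recall that the eigenvalues of $H_n$ have density
proportional to $V(x)^2\prod_je^{-Nx_j^2/2}$, where $V$ is the
Vandermonde determinant. Now
$(z-w)V(x)\prod_j(z-x_j)(w-x_j)=V(x,w,z)$. Write $V(x)$ and $V(x,w,z)$
as determinants of the $h_k$, and expand the latter along the rows of
$w$ and $z$. By orthogonality, only the minor containing $h_n$ and
$h_{n+1}$ survives the integration over $x$.

By eq.~(\ref{herm}),
\begin{equation}\label{ode}
\frac1N\,u_n'(z)=\begin{pmatrix}0&(n+1)/N\\-1&z\end{pmatrix}u_n(z).
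\end{equation}
For $z=X+s/N$ with $s$ complex and bounded, this matrix differs by
$O(1/N)$ from
\[
A=\begin{pmatrix}0&1\\-1&X\end{pmatrix}=\frac{X+pJ}{2},
\quad\text{where } J^2=-1,\ \Tr J=0 .
\]
Gronwall's inequality on the segment from $0$ to $s$ therefore gives
\[
u_n(X+s/N)=\bigl(e^{sA}+O(1/N)\bigr)u,\qquad u=u_n(X).
\]
We never need the value of $u$. It enters only through
\[
q_n=[Au,u]=h_{n+1}^2-Xh_{n+1}h_n+h_n^2\ge
\bigl(1-\tfrac12|X|\bigr)|u|^2 ,
\]
which is positive because a nonzero solution of eq.~(\ref{ode}) never
vanishes. Take $z,w=X\mp i\eta$ in eq.~(\ref{two}), so that
$s=\mp iy/p$. The scalar factors $e^{sX/2}$ cancel. Since
$\det e^{-iyJ/2}=1$ and $e^{-iyJ}=\cosh y-iJ\sinh y$, the numerator is
\[
[e^{-iyJ/2}u,e^{iyJ/2}u]=[e^{-iyJ}u,u]=-\frac{2i}{p}\,q_n\sinh y ,
\]
up to an error $O(|u|^2/N)=O(q_n/N)$. The denominator is $-2iy/(Np)$,
so $yF_n(\eta)/(Nq_n)=\sinh y+O(1/N)$. The error is entire in $y$ and
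vanishes at $y=0$. By the maximum principle it is still $O(1/N)$ after
division by $y$. Finally, eq.~(\ref{herm}) gives
$u_{n-1}(X)=(A+O(1/N))u$, and $[A^2u,Au]=[Au,u]$ because $\det A=1$.
Thus $q_{n-1}=q_n(1+O(1/N))$, which proves eq.~(\ref{sine}).

We can now combine the three steps. In eq.~(\ref{rec}) we have
$N^{-1}\partial_\eta=p\,\partial_y$ and $\eta=O(1/N)$. An entire error
term that is $O(1/N)$ on every disc in the $y$ plane remains so after
differentiation, by Cauchy's estimate. Induction on $m$, starting from
eq.~(\ref{sine}), therefore gives
\begin{multline}\label{prod}
\frac{F_n(\eta;\gamma_1,\dots,\gamma_m)}{F_{N-1}(0)}=\\
\prod_{a=1}^m\bigl(1+\gamma_a^2-\gamma_a\,p\,\partial_y\bigr)
\frac{\sinh y}{y}+O(1/N).
\end{multline}
This is uniform in the couplings. Having taken the derivatives, we may
thus insert the couplings $\gamma,\dots,\gamma,\gamma-\eta$ of
eq.~(\ref{exact}), and replace the last by $\gamma$ at a cost $O(1/N)$.
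Each channel then contributes the operator $\gamma p\,(\tau-\partial_y)$,
and the factors $\gamma p$ cancel those in eq.~(\ref{exact}). Using
$e^{-\tau y}(\tau-\partial_y)\phi=-\partial_y(e^{-\tau y}\phi)$, we
conclude that
\begin{equation}\label{limit}
\frac{R_N(X,y)}{\nu_N(X)}=\rho(y)+O(1/N),
\end{equation}
where
\begin{equation}\label{main}
\begin{split}
\rho(y)&=(-1)^M\frac{y^{M-1}}{(M-1)!}\,\frac{d^M}{dy^M}
\Bigl(e^{-\tau y}\,\frac{\sinh y}{y}\Bigr)\\
&=\frac12\int_{\tau-1}^{\tau+1}
\frac{\lambda^My^{M-1}e^{-\lambda y}}{(M-1)!}\,d\lambda\\
&=\frac{1}{2(M-1)!\,y^2}\int_{y(\tau-1)}^{y(\tau+1)}t^Me^{-t}\,dt .
\end{split}
\end{equation}
The second form follows from
$e^{-\tau y}\sinh y/y=\frac12\int_{\tau-1}^{\tau+1}e^{-\lambda y}d\lambda$,
and the third from $t=\lambda y$. This proves the result of \cite{FS}:
\emph{in the model (\ref{model}), for every fixed $M\ge1$ and
$\gamma>0$, the density $\Delta R_N(X,y)$ converges to $\rho(y)$ as
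$N\to\infty$, uniformly for $X$ in compact subsets of $(-2,2)$ and
bounded $y>0$.} The critical value $\tau=1$ required no separate
treatment.

The second line of eq.~(\ref{main}) is an average of gamma densities of
shape $M$, with rate $\lambda$ uniform on $[\tau-1,\tau+1]$. Hence
$\rho$ is a probability density, and the properties noted in \cite{FS}
can be read off. As $\tau\to\infty$, the law of $2\tau y$ tends to the
$\chi^2$ law with $2M$ degrees of freedom. At $\tau=1$ the rates reach
down to zero, and $\rho(y)\sim M/(2y^2)$ for large $y$. Averaging the
mean $M/\lambda$ over $\lambda$ gives the first moment of $\rho$,
\begin{equation}\label{MS}
\frac{\langle\Gamma\rangle}{\Delta}
=\frac{M}{2\pi}\ln\frac{\tau+1}{\tau-1}=-\frac{M}{2\pi}\ln(1-T),
\end{equation}
which is the Moldauer--Simonius relation \cite{Mol}.

The normalization of $\rho$ also shows that no finite fraction of the
resonances is lost in the limit. On $|X|<2$, $y>0$ the functions
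$R_N/N$ have integral at most one, and they converge pointwise to the
probability density $\rho_{sc}(X)\rho(y)$. By Fatou's and Scheff\'e's
lemmas they converge in $L^1$. So the normalized width distribution of
all resonances with positions in a fixed interval inside the band
converges in total variation to the average of $\rho$ over that
interval, with weight $\rho_{sc}$. Shrinking the interval to the point
$X$ returns eq.~(\ref{main}).

Broken TRS entered through the Jacobian in eq.~(\ref{one}) and the
identity (\ref{two}). We make no claim about real symmetric $H$, for
which the width distribution was obtained by supersymmetry in
\cite{SFT}.

\begin{thebibliography}{99}
\bibitem{semi} This classical fact is not used in proving
eq.~(\ref{limit}). It follows from the weak semicircle law,
$N^{-1}\int_I\nu_N\to\int_I\rho_{sc}$ for every interval $I$. Indeed,
for $n=N-1$ eq.~(\ref{ode}) reads $u'=NAu$. Then
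$F_{N-1}(0)=[u',u]=Nq_{N-1}$ and $q_{N-1}'=NXq_{N-1}-h_Nh_{N-1}$, so
eq.~(\ref{nu}) gives
$|\nu_N'/\nu_N|=|h_Nh_{N-1}|/q_{N-1}\le1/(2-|X|)$. The functions
$\ln(\nu_N/N)$ are thus equicontinuous on compact subsets of $(-2,2)$,
and weak convergence implies locally uniform convergence.
\bibitem{chart} The space of lines is covered by the $N$ charts
$v_j\ne0$, on each of which the Gram--Schmidt process gives a smooth
choice of $U$. One changes variables on disjoint pieces of these charts;
the integrand in eq.~(\ref{one}) does not depend on the choice. The
eigenvalues of ${\cal H}_{ef}$ are almost surely distinct because their
discriminant is a polynomial in $H$, which is nonzero when $H$ has
simple spectrum and commutes with $\hat\Gamma$.
\end{thebibliography}

\end{document}
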